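# Random Minconvex Factors and Graver Couplings of Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give each integer point of a finite box the weight $e^{-\varphi(x)}$, where $\varphi$ is separable and convex, and condition on a system of linear equations and congruences. We prove that the random solutions for any two feasible right-hand sides can be coupled so that their difference is minimal: no nonzero solution of the homogeneous system is a sign-compatible part of it. Nothing is assumed about the system. We also show that the exchange inequalities satisfied by the optimal values, for all such $\varphi$, hold for the weighted numbers of solutions as well.

For graph factors with convex costs on the degrees and on the edge multiplicities, one alternating walk turns a random factor of size $k$ into a random factor of size $k+1$. Two walks absorb a unit shift of one degree cost at fixed size, and the weighted number of factors is log-concave in $k$. Further consequences are log-concavity in even steps for the Kostant partition functions of types B, C and D, a Cook–Gerards–Schrijver–Tardos bound for uniformly random integer points, and edge expansion at least 1 for the 0/1 polytopes defined by equations and congruences. The couplings are shown to exist; no efficient construction is claimed.

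## 1 Introduction

Let $G=(V,E)$ be a graph, with loops and parallel edges allowed, and let the cost of a subgraph be a sum of convex functions of its degrees. Apollonio and Sebő [1] proved that a $k$-edge subgraph which is not the cheapest can be improved along at most two alternating walks. Such a step changes the degree sequence by at most 4 in $l_1$-norm. Their proof has two ingredients: the difference of two solutions splits into sign-compatible pieces, and the increments of a separable convex function are superadditive on such pieces.

The main result of this paper is that these ingredients govern the whole distribution proportional to $e^{-\mathrm{cost}}$, including the uniform distribution on the feasible solutions. This holds for every bounded integer program with a separable convex cost. Factors of prescribed size are our starting point and our main example.

We first fix some notation. For $h,d\in\mathbb Z^n$ write $h\sqsubseteq d$ if every $h_i$ lies between $0$ and $d_i$. A sum of vectors is *conformal* if all its terms lie in one closed orthant. A *box* is a nonempty set $\{x\in\mathbb Z^n: l\le x\le u\}$ with $l,u\in\mathbb Z^n$. The smallest box containing $x$ and $y$ is
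$$[x,y]=\{x+h: h\sqsubseteq y-x\}.$$

A *lattice* is a subgroup $L$ of $\mathbb Z^n$. The integer solutions of a feasible system of linear equations and congruences form a coset of a lattice. A vector $d\in\mathbb Z^n$ is *$L$-minimal* if no $h\in L\setminus\{0\}$ satisfies $h\sqsubseteq d$. The *Graver elements* of $L$ are the $\sqsubseteq$-minimal members of $L\setminus\{0\}$.

A *weight* is a function
$$w(x)=\prod_{i=1}^n w_i(x_i),\qquad w_i=e^{-\varphi_i},$$
where each $\varphi_i:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is convex and is finite exactly on a nonempty finite interval. The indicator function $1_B$ of a box is an example. For a function $\theta$ and a set $S$ we write $\theta(S)=\sum_{x\in S}\theta(x)$. If $P$ is a coset with $w(P)>0$, then $\mu_P$ is the distribution on $P$ proportional to $w$. A *coupling* of two distributions is a random pair $(x,y)$ having them as marginals.

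For optimal solutions the following argument is classical, see [9, 17]. Let $x$ and $y$ minimize $\varphi=\sum\varphi_i$ in two cosets $P$ and $Q$ of $L$. If $h\in L$ and $h\sqsubseteq y-x$, then $\varphi(x+h)+\varphi(y-h)\le\varphi(x)+\varphi(y)$, so $y-h$ is optimal too. Hence $y$ can be chosen so that $y-x$ is $L$-minimal. The argument gives no control over how many points are sent to the same $y$. Our result is that the choices can always be balanced:

> *For every lattice $L$, every weight $w$, and all cosets $P,Q$ of positive weight, $\mu_P$ and $\mu_Q$ have a coupling in which $y-x$ is always $L$-minimal.*

So every structural fact about minimal vectors gives a fact about random solutions. For factors of prescribed size, the minimal vectors are the walks and pairs of walks of [1].

Related couplings are known for particular lattices. For $L=\{x:\sum x_i=0\}$ our statement is the discrete form of Efron's monotonicity theorem [6]. Monotone couplings of height functions with convex potentials are standard, see [18]. Closest to our setting, Chen and Gu [4] couple random subgraphs with log-concave degree weights along a trail of disagreements; there the edge variables are 0 or 1 and the size is not prescribed.

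On the counting side, the log-concavity of the matching numbers follows from Heilmann and Lieb [10]. Log-concavity for flows in directed graphs and for totally unimodular polytopes is the subject of [11, 14, 15], and we claim nothing new about log-concavity in the totally unimodular case.

Our proof groups the pairs $(x,y)$ according to $x+y$. This device is old. It underlies the antipodal pairs of Kahn and Neiman [12] and the foldings of van den Berg and Gandolfi [2], and Gandolfi [8] iterates it to prove correlation inequalities. We use it to reduce to symmetric boxes. Applied once more, it expresses the quantity of interest through itself and smaller instances.

Section 2 contains the key facts, the two general theorems, and their application to factors. Section 3 shows that the hypotheses are needed, and then treats jump systems, sensitivity and 0/1 polytopes.

## 2 Main Results

Fix a lattice $L\subseteq\mathbb Z^n$. For a box $B$ with lower and upper corners $l$ and $u$, put $s(B)=l+u$. The reflection $x\mapsto s-x$ maps $B$ onto itself if and only if $s=s(B)$.

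Given a coset $C$ of $L$, call $B$ a *$C$-box* if $s(B)\in C$. The reflection of a $C$-box maps $B\cap P$ bijectively onto $B\cap(C-P)$, for every coset $P$.

### 2.1 Three Facts on Symmetric Boxes

**(1)** *For every weight $w$ and every $s\in\mathbb Z^n$, the function $x\mapsto w(x)w(s-x)$ is a nonnegative combination of indicators of boxes $B$ with $s(B)=s$.*

Indeed, convexity of $\varphi_i$ gives $w_i(a)w_i(b)\le w_i(a+1)w_i(b-1)$ for $a<b$. So the function $j\mapsto w_i(j)w_i(s_i-j)$, which is symmetric about $s_i/2$ and finitely supported, does not increase as $j$ moves away from $s_i/2$. It is therefore a nonnegative combination of indicators of intervals centered at $s_i/2$. Take the product over $i$. □

In the next two facts, $C$ is a coset and $\theta:\mathbb Z^n\to\mathbb R$ is arbitrary.

**(2)** *If $\theta(B)\ge0$ for every $C$-box $B$, then every weight $w$ satisfies*
$$\sum_{x\in\mathbb Z^n}\theta(x)\,w(x)\,w(C-x)\ \ge\ 0 .$$

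Indeed, this sum equals $\sum_{s\in C}\sum_x\theta(x)w(x)w(s-x)$. By (1), each inner sum is a nonnegative combination of numbers $\theta(B)$ with $s(B)=s\in C$. □

The third fact drives the induction. Put $B_s=B\cap(s-B)$.

**(3)** *Let $B$ be a $C$-box. For every $s\in C\setminus\{s(B)\}$, the set $B_s$ is either empty or a $C$-box strictly contained in $B$. Moreover,*
$$\sum_{x\in B}\theta(x)\bigl(|B\cap(x+L)|-1\bigr)=\sum_{s\in C\setminus\{s(B)\}}\theta(B_s).$$

Indeed, a nonempty $B_s$ is a box invariant under $x\mapsto s-x$, so $s(B_s)=s$. In particular $B_s=B$ if and only if $s=s(B)$.

A point $x\in B$ lies in $B_s$ exactly when $s-x\in B$. The number of such $s\in C$ is $|B\cap(C-x)|$, which equals $|B\cap(x+L)|$ by reflection. Hence
$$\sum_{s\in C}\theta(B_s)=\sum_{x\in B}\theta(x)\,|B\cap(x+L)|.$$
Subtract the term of $s=s(B)$, which is $\theta(B)$. □

### 2.2 Coupling and Counting the Solutions

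**Theorem 1.** *Let $L\subseteq\mathbb Z^n$ be a lattice, $w$ a weight, and $P,Q$ cosets of $L$ with $w(P),w(Q)>0$. Then $\mu_P$ and $\mu_Q$ have a coupling $(x,y)$ in which $y-x$ is always $L$-minimal.*

*Proof.* If $P=Q$, take $y=x$. Suppose $P\ne Q$. For $S\subseteq Q$ let
$$\Gamma(S)=\{x\in P:\ y-x\text{ is $L$-minimal for some }y\in S\}.$$
Both distributions have finite support. By the weighted form of Hall's theorem (a case of the max-flow min-cut theorem), the coupling exists if $\mu_P(\Gamma(S))\ge\mu_Q(S)$ for every $S$.

Fix $S$, and put $C=P+Q$ and $\theta=1_{\Gamma(S)}-1_S$. We show by induction on $|B|$ that $\theta(B)\ge0$ for every $C$-box $B$. By reflection, $B\cap P$ and $B\cap Q$ have the same number $m$ of elements.

If $m=0$, then $\theta(B)=0$.

If $m=1$, let $B\cap P=\{x\}$ and $B\cap Q=\{y\}$. Every $h\in L$ with $h\sqsubseteq y-x$ satisfies $x+h\in[x,y]\cap P\subseteq B\cap P$, so $h=0$. Thus $y-x$ is $L$-minimal. Consequently $y\in S$ implies $x\in\Gamma(S)$, and $\theta(B)\ge0$.

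If $m\ge2$, we use that $\theta$ vanishes outside $P\cup Q$. Then (3) reads
$$(m-1)\,\theta(B)=\sum_{s\in C\setminus\{s(B)\}}\theta(B_s).$$
The right-hand side is nonnegative by induction, so $\theta(B)\ge0$.

Now apply (2). We have $C-x=Q$ for $x\in P$, and $C-y=P$ for $y\in Q$. Therefore
$$w(\Gamma(S))\,w(Q)-w(S)\,w(P)\ \ge\ 0,$$
which is the required inequality. □

**Corollary 2.** *Let $L,w,P,Q$ be as in Theorem 1.*

*(a) Suppose that $x_i=j$ and $x_i=j+1$ both have positive probability under $\mu_P$. Then the two conditional distributions have a coupling whose difference is always a Graver element of $L$.*

*(b) The uniform distributions on the minimizers of $\varphi$ in $P$ and in $Q$ have a coupling whose difference is always $L$-minimal.*

*Proof.* (a) The two slices of $P$ are cosets of $L_i=\{h\in L:h_i=0\}$. Theorem 1 gives an $L_i$-minimal difference $d\in L$ with $d_i=1$. Let $h\in L$ and $h\sqsubseteq d$. Then $d-h\sqsubseteq d$ as well, and one of $h$ and $d-h$ lies in $L_i$. So $h=0$ or $h=d$.

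(b) Apply Theorem 1 to the weight $w^\beta$ and let $\beta\to\infty$. The couplings live on a fixed finite set, so a subsequence converges. Its limit has the required marginals. □

The same induction turns exchange properties into inequalities between weighted numbers of solutions.

**Theorem 3.** *For cosets $P,Q,R_1,\dots,R_r$ of a lattice $L$, the following are equivalent:*

*(i) for all $x\in P$ and $y\in Q$, the box $[x,y]$ meets $R_1\cup\dots\cup R_r$;*

*(ii) every weight $w$ satisfies*
$$w(P)\,w(Q)\ \le\ \sum_{j=1}^r w(R_j)\,w(P+Q-R_j).$$

*Proof.* To derive (i) from (ii), take $w=1_{[x,y]}$.

Assume (i), and put $C=P+Q$ and $\theta=\sum_j1_{R_j}-1_P$. By (2) it suffices to prove $\theta(B)\ge0$ for every $C$-box $B$. We use induction on $|B|$. Let $m=|B\cap P|$, $m_j=|B\cap R_j|$ and $M=\sum_jm_j$. We have to show $M\ge m$.

This is clear for $m=0$. If $m=1$, then $B$ contains a point of $P$ and, by reflection, a point of $Q$. So $M\ge1$ by (i).

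If $m\ge2$, then (3) and the induction hypothesis give
$$m(m-1)\ \le\ \sum_jm_j(m_j-1)\ \le\ M(M-1),$$
and again $M\ge m$. □

Let $\mathrm{opt}(P)$ denote the minimum of $\varphi$ on $P$. Condition (i) is also equivalent to the validity, for all our cost functions $\varphi$, of
$$\mathrm{opt}(P)+\mathrm{opt}(Q)\ \ge\ \min_j\bigl(\mathrm{opt}(R_j)+\mathrm{opt}(P+Q-R_j)\bigr).$$
In one direction, use $\varphi(z)+\varphi(x+y-z)\le\varphi(x)+\varphi(y)$ for $z\in[x,y]$. In the other, let $\varphi$ be zero on $[x,y]$ and infinite elsewhere. So an exchange inequality holds for counting exactly when it holds for optimization.

### 2.3 Random Factors of Prescribed Size

We need the familiar decomposition into alternating walks, as in [1], with multiplicities and signs. Let $A$ be an integer $V\times E$ matrix whose columns have $l_1$-norm at most 2. The incidence matrix of a graph is an example, a loop having one entry 2.

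**(4)** *Every $z\in\mathbb Z^E$ is a sum of nonzero integer vectors $p_1,\dots,p_q$ with $\|Ap_i\|_1\le2$, such that both $z=\sum p_i$ and $Az=\sum Ap_i$ are conformal sums.*

Indeed, take $|z_e|$ copies of column $e$, each multiplied by the sign of $z_e$. Every copy is a conformal sum of at most two signed unit vectors, which we call its *ends*. At each $v\in V$, pair positive ends with negative ends as far as possible. Exactly $|(Az)_v|$ ends remain, all with the sign of $(Az)_v$.

The pairs link the copies into paths and cycles. Let $p_i$ count, with signs, the copies in the $i$-th component. Then $Ap_i$ is the sum of the at most two unpaired ends of that component. □

For the incidence matrix of a graph, each component is a walk whose edges alternate in sign, a repeated edge keeping its sign. We call the vector $p_i$ an *alternating walk*.

Now let $G=(V,E)$ be a graph with incidence matrix $A$. A *factor* is a vector $x\in\mathbb Z^E$. Its degree sequence is $d_x=Ax$ and its *size* is $x(E)$. An alternating walk has size $-1$, $0$ or $1$.

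Let convex functions $\varphi_e$ $(e\in E)$ and $\varphi_v$ $(v\in V)$ be given, each finite exactly on a nonempty finite interval. They may in particular encode capacities and degree bounds. Put
$$Z_k=\sum_{x(E)=k}\exp\Bigl(-\sum_{e\in E}\varphi_e(x_e)-\sum_{v\in V}\varphi_v(d_x(v))\Bigr).$$
If $Z_k>0$, let $\mu_k$ be the corresponding distribution on the factors of size $k$.

**Theorem 4.** *For every graph and all such convex functions, the following hold.*

*(a) $Z_iZ_j\le Z_{i+1}Z_{j-1}$ whenever $i<j$. Thus $(Z_k)$ is log-concave and has no internal zeros.*

*(b) If $Z_k,Z_{k+1}>0$, then $\mu_k$ and $\mu_{k+1}$ have a coupling in which $y-x$ is a single alternating walk that uses no edge more than twice, and $d_y\ge d_x$.*

*(c) Define $\mu_k'$ like $\mu_k$, with $\varphi_v(j)$ replaced by $\varphi_v(j+1)$ at one vertex $v$. If both distributions exist, they have a coupling in which $y-x$ is a conformal sum of at most two alternating walks. In particular $\|d_y-d_x\|_1\le4$.*

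*Proof.* Write $\hat x=(x,d_x)\in\mathbb Z^{E\cup V}$. The sets $P_k=\{\hat x:x(E)=k\}$ are cosets of the lattice $L=P_0$. The given functions define a weight $w$ on $\mathbb Z^{E\cup V}$ with $w(P_k)=Z_k$. In each part we decompose $z=y-x$ by (4), so that $\hat z=\sum\hat p_i$ is a conformal sum.

(a) If $x$ has size $i$ and $y$ has size $j>i$, then some walk $p$ of the decomposition has size 1. So $\hat x+\hat p\in[\hat x,\hat y]\cap P_{i+1}$. Apply Theorem 3 with $r=1$.

(b) In the coupling of Theorem 1, $\hat z$ is $L$-minimal and $z(E)=1$. Some walk $p$ has size 1. Then $\hat z-\hat p\in L$ and $\hat z-\hat p\sqsubseteq\hat z$, so $z=p$. The vector $d_p$ has coordinate sum 2 and norm at most 2, so it is nonnegative.

Suppose that some edge is traversed three times. Then two of these traversals start at the same vertex, and they have the same sign. The part of the walk from the start of the first to the start of the second is therefore closed and of even length. Its vector $h\neq0$ satisfies $d_h=0$ and $h\sqsubseteq z$. So $\hat h\in L$ and $\hat h\sqsubseteq\hat z$, a contradiction.

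(c) Let $\chi_v$ be the unit vector of the coordinate $v$. The map $y\mapsto\hat y+\chi_v$ takes $\mu'_k$ to $\mu_{P_k+\chi_v}$. Theorem 1 thus gives a coupling in which $z(E)=0$ and $\hat z+\chi_v$ is $L$-minimal.

If $d_z(v)\ge0$, then $\hat z\sqsubseteq\hat z+\chi_v$, and so $z=0$.

Otherwise some walk, say $p_1$, has $d_{p_1}(v)<0$. Then every sum $h$ of walks other than $p_1$ satisfies $\hat h\sqsubseteq\hat z+\chi_v$, so it must vanish if its size is 0. If $p_1$ has size 0, this gives $z=p_1$. If not, another walk $p_2$ has the opposite size, and $z=p_1+p_2$. □

Part (c) includes the comparison of $\mu_k$ conditioned on $d_x(v)=j+1$ with $\mu_k$ conditioned on $d_x(v)=j$. One walk would not be enough, as two disjoint edges with $k=1$ show. As in Corollary 2(b), part (b) also holds for uniformly random optimal factors, for instance for the minsquare factors of [1].

When all multiplicities are 0 or 1 and the degrees are restricted to intervals, (a) is the statement conjectured by Wagner [19, Conjecture 4.7]. Here it holds with arbitrary capacities and convex costs.

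For the maxfix covers of [1], let $G$ be simple and let $T\subseteq E$ be a vertex set of its line graph. It leaves $\sum_v\binom{d_{E\setminus T}(v)}2$ edges of the line graph uncovered. So for every $q\ge1$, the sum of $q^{\text{number of covered edges}}$ over the sets $T$ with $t$ elements is log-concave in $t$.

## 3 Special Cases and Further Consequences

### 3.1 What Cannot Be Relaxed

Every minimal vector is needed in Theorem 1. If $d$ is $L$-minimal, then the box $[0,d]$ meets $L$ only in $0$ and, by reflection, meets $d+L$ only in $d$. For $w=1_{[0,d]}$ the difference $d$ is thus forced.

Convexity of the $\varphi_i$ is needed as well.

**Proposition 5.** *Let $w_1:\mathbb Z\to\mathbb R_{\ge0}$ have finite nonempty support, let $w_2=1_{\{0,1\}}$, and let $L=\{x\in\mathbb Z^2:x_1+x_2=0\}$. If the conclusion of Theorem 1 holds for $w_1(x_1)w_2(x_2)$ and all pairs of cosets of positive weight, then $-\log w_1$ is convex.*

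*Proof.* Let $b\ge a+2$ and $w_1(a)w_1(b)>0$. Let $P$ and $Q$ be given by $x_1+x_2=a+1$ and $x_1+x_2=b$. The minimal vectors of $Q-P$ are nonnegative, so $\mu_P(x_2=1)\le\mu_Q(x_2=1)$. This says
$$\frac{w_1(a)}{w_1(a)+w_1(a+1)}\le\frac{w_1(b-1)}{w_1(b-1)+w_1(b)},$$
that is, $w_1(a)w_1(b)\le w_1(a+1)w_1(b-1)$. Hence the support of $w_1$ is an interval and $w_1$ is log-concave on it. □

Finally, separability cannot be dropped. The function that is zero on the segment from $(1,0,0)$ to $(0,1,1)$ and infinite elsewhere is convex. For $L=\{x:x_1+x_2+x_3=0\}$ it forces the difference $(-1,1,1)$, which is not minimal.

### 3.2 Jump Systems and Bidirected Flows

The degree sequences of the subgraphs of a graph form a jump system [3]. Murota [16] explained the results of [1] by an exchange inequality for the optimal values on such systems. Part (a) below is the counting form of that inequality.

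Let $A$ be an integer $V\times E$ matrix and $w$ a weight on $\mathbb Z^E$. For $b\in\mathbb Z^V$ put
$$N(b)=w(\{x\in\mathbb Z^E:Ax=b\}).$$
A *step from $b$ towards $b'$* is a signed unit vector $s\sqsubseteq b'-b$.

**Theorem 6.** *Suppose that the columns of $A$ have $l_1$-norm at most 2.*

*(a) If all these norms equal 2, then for every step $s$ from $b$ towards $b'$,*
$$N(b)\,N(b')\ \le\ \sum_t N(b+s+t)\,N(b'-s-t),$$
*where $t$ runs over the steps from $b+s$ towards $b'$.*

*(b) $N(b)^2\ge N(b-2c)\,N(b+2c)$ for all $b,c\in\mathbb Z^V$.*

*Proof.* Every set $\{x\in\mathbb Z^E:Ax=b\}$ is empty or a coset of the integer kernel of $A$. Empty sets have weight zero and can be ignored. We verify condition (i) of Theorem 3.

(a) Let $Ax=b$ and $Ay=b'$, and decompose $y-x$ by (4). Some $p=p_i$ has $s\sqsubseteq Ap$. Since $\|Ap\|_1$ is even, $Ap=s+t$ for a step $t$ from $b+s$ towards $b'$. The point $x+p$ lies in $[x,y]$.

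(b) Let $Ax=b-2c$ and $Ay=b+2c$, and decompose $y-x$ by (4). Form a multigraph $H$ on $V$ and one new vertex $o$. Each $p_i$ with $\|Ap_i\|_1=2$ gives an edge joining the positions of its two unpaired ends. Each $p_i$ with $\|Ap_i\|_1=1$ gives an edge from the position of its unpaired end to $o$.

Every $v\in V$ has degree $4|c_v|$ in $H$. So $o$ has even degree, and every component not containing $o$ has an even number of edges. In each component, color the edges alternately red and blue along an Euler tour, starting at $o$ if the component contains it. Then exactly half of the edge ends at each $v\in V$ are red.

All unpaired ends at $v$ have the sign of $c_v$. So the sum $g$ of the red $p_i$ satisfies $Ag=2c$, and $x+g\in[x,y]$. □

The factor 2 in (b) is necessary: a single loop gives the values $1,0,1$.

The positive roots of $B_n$, $C_n$ and $D_n$ have $l_1$-norm at most 2 in the standard coordinates. The Kostant partition function $K(b)$ counts the representations of $b$ as a nonnegative integer combination of them. There are finitely many for each $b$, so we may take for $w$ the indicator of a large box. This gives
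$$K(b)^2\ \ge\ K(b-2c)\,K(b+2c)\qquad(b,c\in\mathbb Z^n).$$
In type $C$ this includes log-concavity along the long roots. For the roots of type $A$ see [11].

The proof uses the underlying lattice. It makes no claim about counting the points of an abstract jump system.

### 3.3 Sensitivity of Random Integer Points

Cook, Gerards, Schrijver and Tardos [5] bounded how far an optimal integer solution has to move when the right-hand side changes. A bound of the same form holds for a uniformly random solution. Once Theorem 1 is available, the estimate is theirs.

**Theorem 7.** *Let $A$ be an integer $m\times n$ matrix whose subdeterminants have absolute value at most $\Delta$, and let $b,b'\in\mathbb Z^m$. Suppose that $\{x:Ax\le b\}$ and $\{y:Ay\le b'\}$ are bounded and both contain integer points. Then the uniform distributions on their integer points have a coupling in which always*
$$\|y-x\|_\infty\le n\Delta\,(\|b'-b\|_\infty+1).$$

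*Proof.* Boundedness implies that $A$ has rank $n$. Put $L=A\mathbb Z^n$. For large $M$, the slack map $x\mapsto b-Ax$ is a bijection from the integer points of the first polytope onto $(b+L)\cap\{0,\dots,M\}^m$. The same holds for $b'$. Write $c=b'-b$ and $u=y-x$. By Theorem 1 there is a coupling in which $c-Au$ is always $L$-minimal.

Choose a closed orthant $O$ containing $c-Au$, and let $R=\{v\in\mathbb R^n:c-Av\in O\}$. This is a pointed polyhedron containing $u$. By Cramer's rule its vertices have $l_\infty$-norm at most $n\Delta\|c\|_\infty$, and its extreme rays are generated by integer vectors of $l_\infty$-norm at most $\Delta$. By Carathéodory's theorem,
$$u=v+\sum_{j}t_jr_j ,$$
where $v$ is a convex combination of vertices, the $r_j$ are at most $n$ such generators, and $t_j\ge0$.

Suppose that some $t_j\ge1$. Then $u-r_j\in R$, so both $-Ar_j$ and $c-A(u-r_j)$ lie in $O$. Their sum is $c-Au$. Hence the nonzero vector $-Ar_j\in L$ satisfies $-Ar_j\sqsubseteq c-Au$, contradicting minimality. So all $t_j<1$, and the bound follows. □

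For particular matrices Theorem 1 says more. Consider a uniformly random nonnegative integer matrix with given row and column sums, possibly with bounds on its entries. Increase one row sum and one column sum by 1, assuming that both problems are feasible. *Then the two random matrices can be coupled to differ by $+1,-1,\dots,+1$ along a simple path from that row to that column.*

Indeed, apply (4) to a minimal difference in the bipartite graph of rows and columns. The difference is a single alternating walk. A repeated vertex would cut off a closed alternating walk of even length, contradicting minimality.

### 3.4 Expansion of 0/1 Polytopes

Mihail and Vazirani proposed that in the graph of a 0/1 polytope, every set $S$ of at most half of the vertices is left by at least $|S|$ edges. Feder and Mihail [7] derived this bound for balanced matroids from fractional matchings between opposite faces. Kaibel [13] proved it for further classes, among them the stable set and perfect matching polytopes.

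Corollary 2(a) provides the fractional matchings whenever the vertices are the 0/1 solutions of a system of linear equations and congruences. The induction below follows the scheme of [7, 13].

**Theorem 8.** *Let $P$ be a coset of a lattice $L$, and let $X=P\cap\{0,1\}^n$ be nonempty. Let $\mu$ be the distribution on $X$ proportional to $\prod_i\lambda_i^{x_i}$, where all $\lambda_i>0$. Then every $F:X\to\mathbb R$ satisfies*
$$\operatorname{Var}_\mu F\ \le\ \sum_{\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}\,\bigl(F(x)-F(y)\bigr)^2,$$
*where the sum runs over the pairs in $X$ whose difference is a Graver element of $L$. These pairs are edges of $\operatorname{conv}X$. In particular, every $S\subseteq X$ is left by at least $\min(|S|,|X\setminus S|)$ edges of this polytope.*

*Proof.* We prove the inequality for every nonempty intersection of $P$ with a subcube, by induction on its number of points. We denote this intersection by $X$ again. The case of one point is trivial.

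Otherwise choose $i$ with $0<p:=\mu(x_i=1)<1$. Let $\mu_0$ and $\mu_1$ be the distributions conditioned on $x_i=0$ and $x_i=1$. Then
$$\operatorname{Var}_\mu F=(1-p)\operatorname{Var}_{\mu_0}F+p\operatorname{Var}_{\mu_1}F+p(1-p)\bigl(\mathbb E_{\mu_0}F-\mathbb E_{\mu_1}F\bigr)^2.$$
The coefficients in the claimed inequality are homogeneous of degree 1 in $\mu$. So by induction the first two terms are bounded by the contribution of the pairs with $x_i=y_i$.

Let $\pi$ be the coupling of $\mu_0$ and $\mu_1$ given by Corollary 2(a), and put $t(x,y)=p(1-p)\pi(x,y)$. By the Cauchy–Schwarz inequality, the third term is at most $\sum t(x,y)(F(x)-F(y))^2$. From $\pi(x,y)\le\mu(x)/(1-p)$ and $\pi(x,y)\le\mu(y)/p$ we get
$$\frac{t(x,y)}{\mu(x)}+\frac{t(x,y)}{\mu(y)}\ \le\ p+(1-p)=1 .$$
So the third term is bounded by the contribution of the pairs with $x_i\ne y_i$. This proves the inequality.

If $y-x$ is a Graver element, then the subcube $[x,y]$ meets $X$ only in $x$ and $y$. Hence these two points span a face of $\operatorname{conv}X$.

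Finally, take $\mu$ uniform and $F=1_S$. The variance is $|S|\,|X\setminus S|/|X|^2$, and each pair leaving $S$ contributes $1/(2|X|)$. So the number of edges leaving $S$ is at least
$$\frac{2\,|S|\,|X\setminus S|}{|X|}\ \ge\ \min(|S|,|X\setminus S|).\qquad\square$$

Theorem 8 covers, for instance, the convex hull of the subgraphs with a given degree sequence that also satisfy any number of prescribed equations. It requires neither a description of the facets nor an algorithm for optimizing over the polytope.

For optimal factors, the two-walk theorem of [1] leads to a polynomial algorithm. Our couplings come from Hall's theorem on a graph of exponential size, and we leave open when they can be sampled in polynomial time.
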